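# Estimating Causal Effects Optimally from Misspecified Models with Unobserved Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Under back-door adjustment, an accurate treatment model compensates for a poor outcome model, and the best possible error is the product of the two model errors. We determine what replaces this rule in graphs with unobserved confounders. The variables of the graph are finite-valued, and their mechanisms may vary arbitrarily with a continuous baseline covariate. The analyst holds working mechanisms that are bounded away from zero, together with a finite list of alternative bounds on their errors. For every graph, we show that the minimax error from $N$ samples is the value of a convex program, up to constants, a logarithmic factor in the length of the list, and an additive $N^{-1/2}$. A weighting estimator attains it.

For identifiable effects and variables with at least four values, we then classify graphically every set of variables modeled with error $\eta$ while the others have error $\epsilon\le\eta$. In the worst case over working models, the optimal error is at most of order $\epsilon\eta$, or exactly of order $\min(\epsilon,\eta^2)$, or exactly of order $\eta^2$. The middle case requires unobserved confounders. This gives a complete criterion for when a split of the mechanisms into two groups obeys the product rule.

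## 1 Introduction

Whether a causal effect $P_{\mathbf x}(\mathbf y)$ can be computed from the observational distribution is decided by complete graphical algorithms (Tian 2002; Huang and Valtorta 2006; Shpitser and Pearl 2006). Estimating it with high-dimensional covariates also takes statistical models, and some of these will be wrong. The analyst therefore needs to know which errors matter and how much they cost.

For *back-door (BD)* adjustment the answer is known. Let the treatment and outcome models have root-mean-square errors $\epsilon_X$ and $\epsilon_Y$. With $N$ samples, the doubly robust estimator (Robins, Rotnitzky, and Zhao 1994; Chernozhukov et al. 2018) has error of order

$$\epsilon_X\epsilon_Y+N^{-1/2}.\tag{1}$$

No estimator does better if only these accuracies are known. Jin and Syrgkanis (2024) proved this in the *structure-agnostic* framework of Balakrishnan, Kennedy, and Wasserman (2023).

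Jung, Tian, and Bareinboim (2020) carried weighting estimators beyond the BD setting and asked how misspecification should be handled there. Robust estimators have since been built for many graphs (Fulcher et al. 2020; Bhattacharya, Nabi, and Shpitser 2022; Guo and Nabi 2024) and for all identifiable effects (Jung, Tian, and Bareinboim 2021). These works give sufficient conditions for particular estimators. They leave open what the best estimator can achieve, as two examples illustrate.

**Example 1: One surrogate.** Consider $W_1\to W_2\to X\to Y$ with $W_1\leftrightarrow X$ and $W_1\leftrightarrow Y$, the surrogate-endpoint graph of Jung, Tian, and Bareinboim (2020). Suppose the assignments of $W_2$ and $X$ are modeled with error $\eta$, and the other mechanisms with a much smaller error $\epsilon$. Eq. (1) suggests that error $\epsilon\eta$ should be attainable. We show that the optimum is $\min(\epsilon,\eta^2)$. □

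**Example 2: Several surrogates.** Consider $X\to Y$, $W_j\to R_j\to X$ for $j=1,\dots,k$, and $X\leftrightarrow W_1\leftrightarrow\cdots\leftrightarrow W_k\leftrightarrow Y$. Weighting by any one $R_j$ identifies the effect. Suppose the outcome model and an unknown set of $m$ models for the $R_j$ are wrong, and all other models are right. We show that uniformly consistent estimation is possible exactly when $2m<k$. □

Our approach rests on one observation. Model errors that vary together with a rich covariate act on the data like an additional unobserved confounder. The contributions are as follows:

1. For finite-valued variables and working mechanisms bounded away from zero, we characterize the minimax error in every graph under every finite list of accuracy profiles. We also construct an estimator that attains it (Thm. 1).
2. For identifiable effects, two accuracy levels, and domains of size at least four, we prove a graphical trichotomy (Thm. 2). It yields a complete criterion for the product rule (Cor. 2).
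3. Under the same domain condition, we show that an effect is identifiable exactly when one estimator survives the failure of any single mechanism. We also give a complete criterion for robustness across scenarios that trust the same outcome-side mechanisms (Thm. 3).

Proofs are collected in the Appendix.

## 2 Preliminaries

Let $G$ be an acyclic directed mixed graph over finite-valued variables $\mathbf V=\{V_1,\dots,V_n\}$. We write $i\in\mathbf S$ for $V_i\in\mathbf S$. The subgraph induced by $\mathbf R$ is $G[\mathbf R]$, and its *c-components* are its connected components under bidirected edges. Every variable is its own ancestor.

Each bidirected edge carries an independent latent variable, uniform on $[0,1]$ without loss of generality. A *mechanism* is a conditional distribution $p_i(v_i\mid pa_i,u_i)$ given the parents of $V_i$ and its adjacent latents. A *model* is a tuple $M=(p_1,\dots,p_n)$. Define

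$$Q_M[\mathbf R]=\mathbb E_{\mathbf U}\prod_{i\in\mathbf R}p_i,\qquad P_M=Q_M[\mathbf V].$$

Two standard identities hold (Tian 2002):

- **(Q1)** $Q_M[\mathbf R]$ is the product of $Q_M[\mathbf T]$ over the c-components $\mathbf T$ of $G[\mathbf R]$.
- **(Q2)** If $\mathbf A\subseteq\mathbf R$ contains its ancestors in $G[\mathbf R]$, then $Q_M[\mathbf A]=\sum_{\mathbf r\setminus\mathbf a}Q_M[\mathbf R]$.

Fix disjoint sets $\mathbf X,\mathbf Y$ and values $\mathbf x,\mathbf y$. Let $\mathbf Y^*$ be the set of ancestors of $\mathbf Y$ in $G[\mathbf V\setminus\mathbf X]$. The effect in $M$ is

$$\psi(M)=P_{\mathbf x}(\mathbf y)=\sum_{\mathbf y^*\setminus\mathbf y}Q_M[\mathbf Y^*].$$

Let $\mathbf D$ be a c-component of $G[\mathbf Y^*]$. A *hedge* for $\mathbf D$ is a set $\mathbf F\supsetneq\mathbf D$ such that $G[\mathbf F]$ has one c-component and every member of $\mathbf F$ is an ancestor of $\mathbf D$ in $G[\mathbf F]$. A hedge meets $\mathbf X$, since otherwise it would lie in $\mathbf Y^*$ and enlarge $\mathbf D$. The effect is *identifiable* from positive distributions if and only if no such $\mathbf D$ has a hedge (Huang and Valtorta 2006; Shpitser and Pearl 2006). A *causal path* is a directed path with at least one edge that starts in $\mathbf X$ and then stays in $\mathbf Y^*$.

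## 3 Effect Estimation by Robust Weighting Operators

In this section we formalize misspecification, define the estimator, and show that it is optimal.

### 3.1 Working Models and Accuracy Profiles

Let $C$ be an observed baseline covariate with a fixed non-atomic distribution. It may affect every variable. The true *system* is a measurable family of models $(M_c)$. We observe $N$ independent pairs $(C,\mathbf V)$, with $\mathbf V\sim P_{M_c}$ given $C=c$. The target is the population effect $\theta=\mathbb E\,\psi(M_C)$.

The analyst has a *working system* $(\widehat M_c)$, fixed before these samples are drawn. Its values lie in a class $\mathcal M$ of models whose mechanisms satisfy $\widehat p_i\ge\beta>0$. The true system need not be positive or smooth in $c$.

**Definition 1 (Accuracy profile).** Let $\delta_i(c)$ be the essential supremum, over $(pa_i,u_i)$, of the total variation distance between the true and working mechanisms of $V_i$ at $c$. The system has *profile* $\boldsymbol\epsilon\in[0,1]^n$ if $\mathbb E\,\delta_i(C)^2\le\epsilon_i^2$ for all $i$.

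Thus $\epsilon_i=0$ declares a mechanism correct, and $\epsilon_i=1$ leaves it unrestricted. For an unconfounded variable the mechanism is an ordinary conditional distribution, such as a propensity score. For a confounded variable it is a structural equation with latent inputs, as supplied by a generative causal model.

The analyst may not know which models are the accurate ones. We therefore allow a nonempty finite list $\mathcal E$ of profiles and define

$$\mathcal R_N=\sup_{(\widehat M_c)}\ \inf_{\widehat\theta}\ \sup_{(M_c)\text{ with a profile in }\mathcal E}\mathbb E\,|\widehat\theta-\theta|.$$

The estimator may depend on the working system and on $\mathcal E$. A single profile gives the structure-agnostic problem. A list of zero-one profiles gives the problem of multiple robustness.

### 3.2 Robust Weighting Operator

Fix a working model $\widehat M$. Let $\mathcal D_{\mathbf S}$ be the set of models that agree with $\widehat M$ outside $\mathbf S$. For a real function $\mathcal W(\mathbf v)$, which we call a *weight*, put

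$$b_{\mathbf S}(\mathcal W)=\sup_{M\in\mathcal D_{\mathbf S}}\big|\psi(M)-\mathbb E_{P_M}[\mathcal W]\big|.$$

This is the largest bias that errors confined to $\mathbf S$ can cause. A weight includes the outcome indicator and may be negative.

Let $a_{\mathbf S}(\boldsymbol\epsilon)$ be the product of the two smallest entries of $(\epsilon_i)_{i\in\mathbf S}$, with $a_{\{i\}}=\epsilon_i$ and $a_\emptyset=1$. It cannot increase when $\mathbf S$ grows.

**Definition 2 (Robust weighting operator).** For two profiles, let

$$\Lambda(\widehat M,\boldsymbol\epsilon,\boldsymbol\epsilon')=\inf_{\mathcal W}\left\{\frac{\|\mathcal W\|_\infty}{\sqrt N}+\sum_{\mathbf S\subseteq\mathbf V}\big(a_{\mathbf S}(\boldsymbol\epsilon)+a_{\mathbf S}(\boldsymbol\epsilon')\big)\,b_{\mathbf S}(\mathcal W)\right\}.\tag{2}$$

For each $c$, choose $\mathcal W_c$ within $N^{-1/2}$ of this infimum at $\widehat M_c$, symmetrically in the two profiles. The *robust weighting operator* is

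$$\widehat{\mathcal B}(\boldsymbol\epsilon,\boldsymbol\epsilon')=\frac1N\sum_{k=1}^N\mathcal W_{C_{(k)}}(\mathbf V_{(k)}).$$

Eq. (2) is a convex program with one unknown for each value of $\mathbf V$. We combine the operators by

$$\widehat\theta=\min_{\boldsymbol\epsilon\in\mathcal E}\ \max_{\boldsymbol\epsilon'\in\mathcal E}\ \widehat{\mathcal B}(\boldsymbol\epsilon,\boldsymbol\epsilon').\tag{3}$$

**Theorem 1 (Minimax error).** *Let $\Lambda_N$ be the supremum of Eq. (2) over $\widehat M\in\mathcal M$ and $\boldsymbol\epsilon,\boldsymbol\epsilon'\in\mathcal E$. For every graph, effect and sample size,*

$$\frac{\beta^n}{100\cdot3^n}\,\Lambda_N-\frac1{\sqrt N}\ \le\ \mathcal R_N\ \le\ \Big(3^n+\sqrt{2\log(2|\mathcal E|)}\Big)\Big(\Lambda_N+\frac1{\sqrt N}\Big).$$

*The estimator in Eq. (3) attains the upper bound.*

The bounds do not involve the dimension of $C$, and the lower bound applies to all estimators. Since $\Lambda_N$ involves only pairs of profiles, a fixed list of scenarios can be handled together whenever every two of them can.¹

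We write $\mathcal R_N\lesssim r$ if $\mathcal R_N\le K(r+N^{-1/2})$, and $\mathcal R_N\gtrsim r$ if $r\le K(\mathcal R_N+N^{-1/2})$. Here $K$ does not depend on $N$ or on the accuracy levels. We write $\approx$ when both hold.

**Corollary 1.** *Let $\mathcal M=\{\widehat M\}$ and $\mathcal E=\{\boldsymbol\epsilon\}$. Let $\tau$ be the least $t\ge0$ such that some weight has $b_{\mathbf S}(\mathcal W)=0$ whenever $a_{\mathbf S}(\boldsymbol\epsilon)>t$. Then $\mathcal R_N\approx\tau$, with constants depending on $\widehat M$. Moreover, $\tau$ is zero, one error $\epsilon_i$, or one product $\epsilon_i\epsilon_j$.*

¹ The duality behind Thm. 1 follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Combining pairwise estimators over a union of convex sets follows Juditsky and Nemirovski (2020). Hiding a mixture in a continuous covariate goes back to Robins and Ritov (1997).

## 4 Graphical Criteria for Robustness

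We now read rates from the graph. **Throughout Secs. 4 and 5**, every variable has between $4$ and $d$ values, $\beta\le1/(16d)$, and $\mathcal M$ contains all models with mechanisms at least $\beta$. Constants depend only on $G$, $d$ and $\beta$. The requirement of four values is used only in lower bounds.

### 4.1 Misspecification as Confounding

**Definition 3 (Compensable and tolerable sets).** Let $G_{\mathbf S}$ be $G$ with a bidirected edge between every two members of $\mathbf S$.

1. $\mathbf S$ is *compensable* if the effect is identifiable in $G_{\mathbf S}$.
2. $\mathbf S$ is *tolerable* if $\mathbf S\cap\mathbf Y^*=\emptyset$, or if the c-component of $G_{\mathbf S}[\mathbf Y^*]$ that meets $\mathbf S$ has no hedge in $G_{\mathbf S}$.

Every compensable set is tolerable. The usual identification algorithm checks both properties in polynomial time. Each property supplies a weight.

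**Proposition 1.** *Let $H$ be obtained from $G$ by adding bidirected edges, and let the effect be identifiable in $H$. Every working model has a weight, bounded by a constant, with $b_{\mathbf S}=0$ for all bidirected cliques $\mathbf S$ of $H$, including singletons.*

**Proposition 2.** *If $\mathbf S$ is tolerable, every working model has a nonnegative weight, bounded by a constant, with $b_{\mathbf S}=0$.*

Prop. 1 linearizes an identification formula. It uses the known link between convex models and double robustness (Robins and Rotnitzky 2001). Prop. 2 is pure weighting, and its criterion parallels transportability (Bareinboim and Pearl 2012). For converses we need a hedge that is shared between two sets.

**Definition 4 (Crossed hedge).** A *crossed hedge* for $(\mathbf S,\mathbf S')$ is a pair $(\mathbf F,\mathbf F')$ with $\emptyset\ne\mathbf F'\subseteq\mathbf F\cap\mathbf Y^*$ and $\mathbf F\cap\mathbf X\ne\emptyset$ such that:

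1. every member of $\mathbf F$ is an ancestor of $\mathbf F'$ in $G[\mathbf F]$;
2. every c-component of $G[\mathbf F']$ meets $\mathbf S'$;
3. every c-component of $G[\mathbf F]$ either meets $\mathbf S$, or meets $\mathbf S'$ and avoids $\mathbf F'$.

**Proposition 3.** *In each case below, there are a working model and a constant $\gamma>0$ such that the inequality holds for every weight.*

*(a) If $(\mathbf S,\mathbf S')$ has a crossed hedge, then $\max(b_{\mathbf S},b_{\mathbf S'})\ge\gamma$.*

*(b) If $Z_0\to\cdots\to Z_k$ is a causal path, then $\max_{j<k}b_{\{Z_j,Z_k\}}\ge\gamma$.*

The proof adapts the parity models of Shpitser and Pearl (2006), in a perturbative form similar to that of Evans (2018).

### 4.2 The Three Rates

**Theorem 2 (Trichotomy).** *Let the effect be identifiable in $G$. Consider the single profile equal to $\eta$ on $\mathbf S$ and to $\epsilon$ elsewhere, where $0\le\epsilon\le\eta\le1$.*

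1. *If $\mathbf S$ is compensable, then $\mathcal R_N\lesssim\epsilon\eta$. If $\mathbf S$ also meets a causal path, then $\mathcal R_N\approx\epsilon\eta$.*
2. *If $\mathbf S$ is tolerable but not compensable, then $\mathcal R_N\approx\min(\epsilon,\eta^2)$.*
3. *If $\mathbf S$ is not tolerable, then $\mathcal R_N\approx\eta^2$.*

In the first case the two accuracies multiply. In the second, the analyst can rely on the good models alone or on a second-order correction, but combining them gains nothing in rate. In the third, even exact knowledge of all mechanisms outside $\mathbf S$ does not improve the rate.

If $G$ has no bidirected edges, every hedge in $G_{\mathbf S}$ lies inside $\mathbf S$. The second case therefore requires unobserved confounders.

**Corollary 2 (Product rule).** *Let the effect be identifiable, and suppose a causal path exists. Partition $\mathbf V$ into $\mathbf S_1$ and $\mathbf S_2$, with known accuracy levels $\epsilon_1$ and $\epsilon_2$. Then $\mathcal R_N\lesssim\epsilon_1\epsilon_2$ for all levels if and only if both sets are compensable. In that case $\mathcal R_N\approx\epsilon_1\epsilon_2$.*

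For example, $X\to Y$ with the split $\{X\},\{Y\}$ gives Eq. (1). The front-door graph $X\to Z\to Y$, $X\leftrightarrow Y$, satisfies the criterion with the split $\{Z\},\{X,Y\}$.

### 4.3 When the Wrong Models Are Unknown

Let $\mathcal F$ be a nonempty family of subsets of $\mathbf V$, and let $\mathcal E$ consist of their indicator profiles. The mechanisms in one unknown member of $\mathcal F$ are then arbitrary, and the rest are correct. Call $\mathcal F$ *feasible* if $\mathcal R_N=O(N^{-1/2})$, and *impossible* if $\liminf_N\mathcal R_N>0$.

**Theorem 3 (Multiple robustness).**

1. *The family of all singletons is feasible if the effect is identifiable in $G$, and impossible otherwise.*
2. *Suppose all members of $\mathcal F$ have the same intersection with $\mathbf Y^*$. Then $\mathcal F$ is feasible if $\mathbf S\cup\mathbf S'$ is tolerable for all $\mathbf S,\mathbf S'\in\mathcal F$, and impossible otherwise.*

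The second part covers weighting-based analyses in which no mechanism of $\mathbf Y^*$ is ever trusted. There, guarding against two alternative failures is as hard as guarding against both at once.

## 5 Surrogate Graphs Revisited

For Example 1 the rate has a closed form for every profile.

**Proposition 4.** *In the graph of Example 1, for any single profile,*

$$\mathcal R_N\approx\min\big\{\epsilon_Y,\ \ \epsilon_X\epsilon_Y+\epsilon_{W_2}(\epsilon_{W_1}+\epsilon_X+\epsilon_Y)\big\}.$$

*The family $\{\{W_2\},\{W_1,X\},\{W_1,Y\}\}$ is feasible. Every family of two sets that cover $\mathbf V$ is impossible.*

So there are no two disjoint groups of mechanisms such that correctness of either one suffices for a single estimator. This is consistent with published double robustness results for this graph, whose nuisance functions involve overlapping groups of mechanisms.

**Proposition 5.** *In the graph of Example 2, let $\mathcal F$ consist of the sets formed by $Y$ and $m$ of the variables $R_j$, where $0\le m\le k$. Then $\mathcal F$ is feasible if $2m<k$ and impossible otherwise.*

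## 6 Conclusions

For finite-valued variables and positive working mechanisms, we characterized the cost of misspecification for every causal effect and gave an estimator that attains it. The graphical criteria ask what remains identifiable when the poorly modeled variables are confounded with one another.

Some questions remain open. For arbitrary profiles and families, the answer is the program in Eq. (2), and we have no general graphical formula for its value. In particular, the first case of Thm. 2 is only an upper bound when $\mathbf S$ meets no causal path. The constants and the size of the program are exponential in $n$, although independent of the dimension of $C$. The graphical lower bounds are not proved for domains of size two or three.

## Appendix: Proofs

Write $z(M)=(P_M,\psi(M))$. This vector is multilinear in the mechanisms, once we insert the factor $\sum_{v_i}p_i=1$ for each $i\in\mathbf X$ into the truncated factorization of $\psi$. Hence

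$$z(M)=\sum_{\mathbf I\subseteq\mathbf V}z_{\mathbf I}(M),\tag{4}$$

where $z_{\mathbf I}(M)$ uses $p_i-\widehat p_i$ for $i\in\mathbf I$ and $\widehat p_i$ elsewhere.

### Proof of Thm. 1

**Upper bound.** The objective in Eq. (2) is continuous in $\mathcal W$, and in the working mechanisms under the $L^1$ distance. Taking the first suitable member of an enumeration of rational weights therefore makes $\mathcal W_c$ measurable. Put $L=\Lambda_N+N^{-1/2}$. Let $\boldsymbol\epsilon$ be a true profile and $\boldsymbol\epsilon'$ any member of $\mathcal E$.

Fix $c$. We can write $p_i-\widehat p_i=\delta_i(p_i^+-p_i^-)$ with mechanisms $p_i^\pm$. To do so, divide the positive and negative parts by $\delta_i$, and pad both with the same multiple of $\widehat p_i$. Thus $z_{\mathbf S}(M_c)$ is $\prod_{i\in\mathbf S}\delta_i$ times a signed sum of $2^{|\mathbf S|}$ vectors $z(M')$ with $M'\in\mathcal D_{\mathbf S}$. By Eq. (4),

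$$\big|\psi(M_c)-\mathbb E_{P_{M_c}}[\mathcal W_c]\big|\le\sum_{\mathbf S}2^{|\mathbf S|}\,b_{\mathbf S}(\mathcal W_c)\prod_{i\in\mathbf S}\delta_i(c).$$

Since $\delta_i\le1$, Cauchy–Schwarz gives $\mathbb E\prod_{i\in\mathbf S}\delta_i(C)\le a_{\mathbf S}(\boldsymbol\epsilon)$. Also $a_{\mathbf S}(\boldsymbol\epsilon)\,b_{\mathbf S}(\mathcal W_c)\le L$ for every $c$. So $\widehat{\mathcal B}(\boldsymbol\epsilon,\boldsymbol\epsilon')$ has bias at most $3^nL$.

Its summands are bounded by $L\sqrt N$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$\mathbb E\,\Delta\le\big(3^n+\sqrt{2\log(2|\mathcal E|)}\big)L,\qquad\text{where }\Delta=\max_{\boldsymbol\epsilon'}|\widehat{\mathcal B}(\boldsymbol\epsilon,\boldsymbol\epsilon')-\theta|.$$

In Eq. (3), the row indexed by $\boldsymbol\epsilon$ has maximum at most $\theta+\Delta$. By symmetry, every row has an entry at least $\theta-\Delta$. Hence $|\widehat\theta-\theta|\le\Delta$.

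**Lower bound.** Fix $\widehat M,\boldsymbol\epsilon,\boldsymbol\epsilon'$ with value $\Lambda>0$ in Eq. (2), and take $\widehat M_c=\widehat M$ for all $c$.

*Step 1: duality.* Let $\mathcal K_{\mathbf S}$ be the closed convex hull of $\{\pm z(M):M\in\mathcal D_{\mathbf S}\}$. Then

$$b_{\mathbf S}(\mathcal W)=\max_{(q,s)\in\mathcal K_{\mathbf S}}\big(s-\langle\mathcal W,q\rangle\big),\qquad\frac{\|\mathcal W\|_\infty}{\sqrt N}=\max_{\|r\|_1\le N^{-1/2}}\langle\mathcal W,r\rangle.$$

These sets are compact and convex, so the minimax theorem gives

$$\Lambda=\max\Big\{s:\ (q,s)\in\sum_{\mathbf S}\big(a_{\mathbf S}(\boldsymbol\epsilon)+a_{\mathbf S}(\boldsymbol\epsilon')\big)\mathcal K_{\mathbf S},\ \ \|q\|_1\le N^{-1/2}\Big\}.$$

Approximate a maximizer by a finite combination with $s\ge\Lambda/2$ and $\|q\|_1\le2N^{-1/2}$. Its coefficients sum to $\sum_{\mathbf v}q(\mathbf v)$, which is at most $2N^{-1/2}$ in absolute value. Replace each $z(M)$ in it by $z(M)-z(\widehat M)$. We obtain a new vector $(q,s)=w+w'$ with

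$$\|q\|_1\le4N^{-1/2},\qquad s\ge\Lambda/2-2N^{-1/2}.\tag{5}$$

Here $w=\sum_l\lambda_l\big(z(M_l)-z(\widehat M)\big)$, where $M_l\in\mathcal D_{\mathbf S_l}$, $\lambda_l\ne0$, and $\sum_{l:\mathbf S_l=\mathbf S}|\lambda_l|\le a_{\mathbf S}(\boldsymbol\epsilon)$ for each $\mathbf S$. The vector $w'$ has the same form with $\boldsymbol\epsilon'$.

*Step 2: two priors.* Put $\kappa=\beta^n/(16\cdot3^n)$. Fix $l$ and a nonempty $\mathbf I\subseteq\mathbf S_l$. Let $\rho$ be the second smallest $\epsilon_i$ in $\mathbf I$, or $1$ if $|\mathbf I|=1$. Put $t_i=\min(1,\epsilon_i/\rho)$. Then

$$\rho^2\prod_{i\in\mathbf I}t_i=a_{\mathbf I}(\boldsymbol\epsilon)\ge a_{\mathbf S_l}(\boldsymbol\epsilon)>0.$$

Define a random model as follows. With probability $1-\rho^2$, use $\widehat M$. Otherwise draw uniform signs $(\sigma_i)_{i\in\mathbf I}$ conditioned on $\prod_i\sigma_i=\operatorname{sign}\lambda_l$, and give each $i\in\mathbf I$ the mechanism

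$$\widehat p_i+\beta t_i\sigma_i(p_{l,i}-\widehat p_i),$$

where $p_{l,i}$ is its mechanism in $M_l$. This is a valid mechanism because $\widehat p_i\ge\beta$.

Every nonempty proper subproduct of the signs has mean zero. By Eq. (4), the random model therefore satisfies

$$\mathbb E\,z=z(\widehat M)+(\operatorname{sign}\lambda_l)\,\beta^{|\mathbf I|}a_{\mathbf I}(\boldsymbol\epsilon)\,z_{\mathbf I}(M_l).$$

It also satisfies $\mathbb E\,\delta_i^2\le\rho^2t_i^2\le\epsilon_i^2$ for $i\in\mathbf I$, and $\delta_i=0$ for $i\notin\mathbf I$.

Mix these random models with probabilities $\kappa|\lambda_l|/(\beta^{|\mathbf I|}a_{\mathbf I}(\boldsymbol\epsilon))$. The probabilities sum to at most $\kappa\beta^{-n}3^n\le1/2$. Put the remaining mass on $\widehat M$. The resulting finitely supported prior $\pi$ has

$$\mathbb E_\pi z=z(\widehat M)+\kappa w,\qquad\mathbb E_\pi\delta_i^2\le\epsilon_i^2/2.$$

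Construct $\pi'$ in the same way from $-w'$ and $\boldsymbol\epsilon'$.

Let $\bar P,\bar P'$ be the mean observational distributions under the two priors. They differ by $\kappa q$, and $\bar P'\ge\beta^n/2$. By Eq. (5),

$$\chi^2(\bar P\,\|\,\bar P')\le\frac{32\kappa^2}{\beta^nN}\le\frac1{8N}.$$

Pinsker's inequality bounds the total variation distance between their $N$-fold products by $1/4$. The mean effects differ by $\kappa s$.

*Step 3: hiding the priors in the covariate.* Partition the range of $C$ into $m$ cells of equal probability, and give each cell an independent model drawn from $\pi$. Let $m\to\infty$ with $N$ fixed.

By the law of large numbers, the system has profile $\boldsymbol\epsilon$ with probability tending to one, and $\theta\to\mathbb E_\pi\psi$ in probability. Except with probability at most $N^2/m$, the samples fall in distinct cells. Given such covariates, and averaging over the prior, the values of $\mathbf V$ are independent with law $\bar P$. The same statements hold for $\pi'$.

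We may assume that the estimator takes values in $[0,1]$. Le Cam's two-point inequality then gives, in the limit,

$$\mathcal R_N\ge\tfrac12\,\kappa s\,\big(1-\tfrac14\big).$$

Insert Eq. (5) and take the supremum over $\widehat M,\boldsymbol\epsilon,\boldsymbol\epsilon'$. □

### Proof of Cor. 1

There are finitely many families of subsets of $\mathbf V$. For each family that admits a weight with zero bias on all its members, fix one such weight. Since $b_{\mathbf S}\le1+\|\mathcal W\|_\infty$, using these weights gives $\mathcal R_N\lesssim\tau$.

If $\tau>0$, the family $\{\mathbf S:a_{\mathbf S}\ge\tau\}$ admits no such weight. On the union of its sets $\mathcal D_{\mathbf S}$, the function $\psi$ then lies outside the finite-dimensional space of functions $M\mapsto\mathbb E_{P_M}[\mathcal W]$. Its uniform distance $\gamma$ from that space is positive. So $\Lambda_N\ge\gamma\tau$, and Thm. 1 applies.

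Finally, the family $\{\mathbf S:a_{\mathbf S}>t\}$ changes only at the values $t=a_{\mathbf S}$, and $\{\emptyset\}$ admits a constant weight. So a positive $\tau$ equals $a_{\mathbf S}$ for some nonempty $\mathbf S$. □

### Proof of Prop. 1

We first recall Tian's formula for $H$. For a c-component $\mathbf D$ of $H[\mathbf Y^*]$, start with $\mathbf R=\mathbf V$. Alternately replace $\mathbf R$ by the ancestors of $\mathbf D$ in $H[\mathbf R]$ and by the c-component $\mathbf T$ of $H[\mathbf R]$ that contains $\mathbf D$. As there is no hedge, this ends at $\mathbf D$.

The first operation is computed by (Q2). For the second, in a topological order, (Q1) gives

$$Q[\mathbf T]=\prod_{i\in\mathbf T}\frac{Q[\mathbf R_{\le i}]}{Q[\mathbf R_{<i}]},$$

and (Q2) computes each factor. Set any unused arguments to fixed values. We obtain a function $\Psi$, smooth on positive vectors, that returns the effect for every positive collection $Q[\cdot]$ satisfying (Q1) and (Q2) in $H$.

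Let $\mathbf S$ be a bidirected clique of $H$, and let $M\in\mathcal D_{\mathbf S}$. For $0\le t<1$, the collection $(1-t)Q_{\widehat M}+tQ_M$ is positive and satisfies (Q2). It also satisfies (Q1) in $H$. Indeed, at most one c-component of any $H[\mathbf R]$ meets $\mathbf S$, and the two models agree on all the others. Writing $\widehat P=P_{\widehat M}$, we get

$$\Psi\big(\widehat P+t(P_M-\widehat P)\big)=\psi(\widehat M)+t\big(\psi(M)-\psi(\widehat M)\big).$$

Differentiating at $t=0$ shows that

$$\mathcal W(\mathbf v)=\psi(\widehat M)+\partial_{\mathbf v}\Psi(\widehat P)-\langle\nabla\Psi(\widehat P),\widehat P\rangle$$

has mean $\psi(M)$ under $P_M$. This weight does not depend on $\mathbf S$. It is uniformly bounded, because the distributions with $\widehat P\ge\beta^n$ form a compact set. □

### Proof of Prop. 2

If $\mathbf S\cap\mathbf Y^*=\emptyset$, use the constant $\psi(\widehat M)$. Otherwise let $\mathbf D$ be the c-component of $G_{\mathbf S}[\mathbf Y^*]$ that meets $\mathbf S$. Start with $\mathbf R=\mathbf V$ and repeat two operations:

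- Remove the union $\mathbf T$ of the c-components of $G[\mathbf R]$ that avoid $\mathbf S$. For $M\in\mathcal D_{\mathbf S}$, this divides $Q_M[\mathbf R]$ by the known function $Q_{\widehat M}[\mathbf T]\ge\beta^{|\mathbf T|}$.
- Remove the non-ancestors of $\mathbf D$ in $G[\mathbf R]$. This is a summation, by (Q2).

Neither operation removes a member of $\mathbf D$. A final set larger than $\mathbf D$ would be a hedge in $G_{\mathbf S}$, so the process ends at $\mathbf D$. Finally,

$$\psi(M)=\sum_{\mathbf y^*\setminus\mathbf y}Q_M[\mathbf D]\,Q_{\widehat M}[\mathbf Y^*\setminus\mathbf D].$$

Every step is linear with bounded nonnegative coefficients. Their composition is the required weight. □

### Proof of Prop. 3

It suffices to find a finite signed combination of models from the stated sets $\mathcal D$ whose observational part is zero and whose effect is nonzero. Its bias is then the same nonzero number for every weight. Dividing by the sum of the absolute coefficients gives $\gamma$.

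**Reduction to signs.** We construct models on signs $s_i\in\{\pm1\}$, where the intervention sets $s_i=1$ on $\mathbf X$. The combination will have zero observational part and a nonzero interventional mean of $s^{\mathbf F'}=\prod_{i\in\mathbf F'}s_i$. In part (b), $\mathbf F'=\{Z_k\}$.

To see that this is enough, give each variable a second sign $\tilde s_i$. For each $i\in\mathbf Y^*\setminus\mathbf Y$, choose a child $h(i)\in\mathbf Y^*$. For $i\in\mathbf Y^*$, let $\tilde s_i$ be the product of three factors:

- an independent sign of mean $1/2$;
- all $\tilde s_j$ with $h(j)=i$;
- the sign $s_i$, if $i\in\mathbf F'$.

All other second signs are uniform. These rules are the same in all models, so the observational part stays zero. Given the first signs, $\prod_{i\in\mathbf Y}\tilde s_i$ has mean $2^{-|\mathbf Y^*|}s^{\mathbf F'}$. Hence the interventional part is nonzero at some value $\mathbf y^0$ of the sign pairs of $\mathbf Y$.

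Now map each actual domain onto $\{\pm1\}^2$, sending $\mathbf y$ to $\mathbf y^0$ and $\mathbf x$ to first signs $1$. Each variable draws its sign pair and then a uniform preimage. This preserves both properties. The working mechanisms below are then at least $1/(16d)$.

**Part (a).** For $i\in\mathbf F\setminus\mathbf F'$, choose a child $g(i)\in\mathbf F$. For $i\in\mathbf F$, put

$$e_i=s_i\prod_{j:\,g(j)=i}s_j.$$

A superscript set denotes a product over that set. Each sign in $\mathbf F\setminus\mathbf F'$ occurs twice in $e^{\mathbf F}$, so $e^{\mathbf F}=s^{\mathbf F'}$.

Choose a bidirected spanning tree in each c-component of $G[\mathbf F]$. Extract a uniform sign from the latent on each tree edge, and let $k_i$ be the product of these signs on the edges at $i$. Define $k_i'$ in the same way for $G[\mathbf F']$, with independent signs. Give $s_i$ the mechanism

$$\tfrac12\big(1+\alpha_ie_ik_i+\alpha_i's_ik_i'\big),\qquad|\alpha_i|,|\alpha_i'|\le\tfrac14.$$

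The $\alpha_i$ term is present only on $\mathbf F$, and the $\alpha_i'$ term only on $\mathbf F'$.

The mean of $k^{\mathbf I}$ is one if $\mathbf I$ is a union of c-components of $G[\mathbf F]$, and zero otherwise. The same holds for $k'$ and $G[\mathbf F']$. So the observational density with respect to the uniform law is

$$\sum_{\mathbf I,\mathbf I'}\alpha^{\mathbf I}(\alpha')^{\mathbf I'}e^{\mathbf I}s^{\mathbf I'}.\tag{6}$$

The sum is over disjoint $\mathbf I,\mathbf I'$ that are unions of c-components of $G[\mathbf F]$ and $G[\mathbf F']$, respectively. The interventional density is the same sum restricted to $\mathbf I\cap\mathbf X=\emptyset$.

Both densities are affine in each parameter. Their mixed derivatives, and their values at arbitrary real parameters, are therefore finite signed combinations of valid models in which only those parameters vary.

Let $\mathbf A\supseteq\mathbf F'$ be the union of the c-components of $G[\mathbf F]$ that meet $\mathbf S$. Call the other c-components $\mathbf B_j$, and put $\mu_j=4^{-|\mathbf B_j|}$. Let $\mathbf J$ contain one member of $\mathbf S$ from each c-component of $\mathbf A$. Let $\mathbf J'$ contain one member of $\mathbf S'$ from each c-component of $G[\mathbf F']$. The working model has $\alpha=0$ on $\mathbf J$, $\alpha'=0$ on $\mathbf J'$, and all other parameters equal to $1/4$.

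Differentiate Eq. (6) at the working model in all $\alpha_i$ with $i\in\mathbf J$, and rescale. This gives a combination from $\mathcal D_{\mathbf S}$ with observational density

$$e^{\mathbf A}\prod_j\big(1+\mu_je^{\mathbf B_j}\big).\tag{7}$$

For a second combination, differentiate instead in all $\alpha_i'$ with $i\in\mathbf J'$. In each $\mathbf B_j$, change the parameter of one member of $\mathbf S'$ so that $\alpha^{\mathbf B_j}=1/\mu_j$. After rescaling, this is a combination from $\mathcal D_{\mathbf S'}$ with observational density

$$s^{\mathbf F'}\prod_j\big(\mu_j+e^{\mathbf B_j}\big).\tag{8}$$

Since $s^{\mathbf F'}=e^{\mathbf A}\prod_je^{\mathbf B_j}$, the two densities are equal.

Under intervention, each factor $e^{\mathbf A}$ or $e^{\mathbf B_j}$ whose set meets $\mathbf X$ is replaced by zero. Under the uniform law, the signs $(e_i)_{i\in\mathbf F\setminus\mathbf X}$ are independent and uniform, and $s^{\mathbf F'}$ is a monomial in them. This is because the change of variables from $s$ to $e$ is triangular.

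The interventional mean of $s^{\mathbf F'}$ under Eq. (8) is therefore $\prod_j\mu_j$. Under Eq. (7), it is either zero or a product of $\mu_j$ over some of the sets $\mathbf B_j$ that avoid $\mathbf X$. In the latter case $\mathbf A$ avoids $\mathbf X$, so some $\mathbf B_j$ meets $\mathbf X$. The product then omits a factor $\mu_j<1$. In both cases the two means differ, and the difference of the two combinations is as required.

**Part (b).** Write $s_j$ for the sign of $Z_j$. For $0<j<k$, give $s_j$ the working mechanism $\frac12(1+\frac12s_js_{j-1})$. All other signs are uniform. Put $r_0=s_0$ and $r_j=s_j-\frac12s_{j-1}$ for $0<j<k$. Each $r_j$ has mean zero under the working mechanism of $Z_j$, and

$$s_{k-1}=\sum_{j<k}2^{-(k-1-j)}r_j.\tag{9}$$

Multiply the mechanisms of $Z_j$ and $Z_k$ by $1+\alpha r_j$ and $1+\alpha's_k$, and take the mixed derivative at zero. This combination $\lambda_j$ from $\mathcal D_{\{Z_j,Z_k\}}$ multiplies the working law by $s_kr_j$. It does so under intervention as well, except that $\lambda_0$ then vanishes.

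Perturbing only $Z_k$ gives a combination $\lambda$ that multiplies both working laws by $s_ks_{k-1}$. By Eq. (9), the combination

$$\lambda-\sum_{j<k}2^{-(k-1-j)}\lambda_j$$

has zero observational part. Its interventional mean of $s_k$ is $2^{-(k-1)}\ne0$. □

### Proof of Thm. 2

By Thm. 1 it suffices to bound $\Lambda_N$.

**Upper bounds.** Prop. 1 with $H=G$ removes the bias of all sets of size at most one. Every larger set $\mathbf I$ has $a_{\mathbf I}\le\eta^2$, so $\mathcal R_N\lesssim\eta^2$ in all cases.

If $\mathbf S$ is tolerable, Prop. 2 removes the bias of all subsets of $\mathbf S$. Every other set has $a_{\mathbf I}\le\epsilon$, so $\mathcal R_N\lesssim\epsilon$.

If $\mathbf S$ is compensable, Prop. 1 with $H=G_{\mathbf S}$ removes the bias of singletons and of subsets of $\mathbf S$ together. Every other set has $a_{\mathbf I}\le\epsilon\eta$, so $\mathcal R_N\lesssim\epsilon\eta$.

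**Lower bounds.** Suppose $\mathbf S$ meets a causal path. If it contains the first variable, keep only the first edge. Otherwise end the path at a member of $\mathbf S$. In either case $a_{\{Z_j,Z_k\}}\ge\epsilon\eta$ for all $j<k$, and Prop. 3(b) gives $\mathcal R_N\gtrsim\epsilon\eta$.

In case 2, some c-component $\mathbf D$ of $G_{\mathbf S}[\mathbf Y^*]$ avoids $\mathbf S$ and has a hedge $\mathbf F$ in $G_{\mathbf S}$. Then $\mathbf D$ is also a c-component of $G[\mathbf Y^*]$. The graph $G[\mathbf F]$ has several c-components, because the effect is identifiable in $G$. They are connected in $G_{\mathbf S}$, so each meets $\mathbf S$. For any $Z\in\mathbf D$, the pair $(\mathbf F,\mathbf D)$ is thus a crossed hedge for $(\mathbf S,\{Z\})$. Prop. 3(a) gives

$$\Lambda_N\ge\gamma\min(a_{\mathbf S},a_{\{Z\}})\ge\gamma\min(\eta^2,\epsilon).$$

In case 3, the c-component $\mathbf D$ that meets $\mathbf S$ has a hedge $\mathbf F$ in $G_{\mathbf S}$. Every c-component of $G[\mathbf D]$ and of $G[\mathbf F]$ meets $\mathbf S$. So $(\mathbf F,\mathbf D)$ is a crossed hedge for $(\mathbf S,\mathbf S)$, and $\Lambda_N\ge\gamma\eta^2$. □

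### Proof of Cor. 2

If both sets are compensable, apply Thm. 2 to the less accurate one. A compensable set cannot contain both ends of an edge from $\mathbf X$ to $\mathbf Y^*$, since adding the treatment to its child's c-component would form a hedge. So each set meets a causal path, and $\mathcal R_N\approx\epsilon_1\epsilon_2$.

If one set is not compensable, give it level $\eta$ and give the other level $\eta^2$. Thm. 2 gives $\mathcal R_N\gtrsim\eta^2$, while the product of the levels is $\eta^3$. Let $N\to\infty$ and then $\eta\to0$. □

### Proof of Thm. 3

For the indicator profile of $\mathbf S$, we have $a_{\mathbf I}=1$ if $\mathbf I\subseteq\mathbf S$, and $a_{\mathbf I}=0$ otherwise. By Thm. 1, a family is feasible if every two members admit a common, uniformly bounded weight with zero bias. By Prop. 3(a), it is impossible if some two members, possibly equal, have a crossed hedge.

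For part 1, feasibility follows from Prop. 1. If instead $\mathbf F$ is a hedge for $\mathbf D$ in $G$, then $(\mathbf F,\mathbf D)$ is a crossed hedge for $(\{Z\},\{Z\})$ for any $Z\in\mathbf D$.

For part 2, feasibility follows from Prop. 2 applied to each union. Suppose $\mathbf S\cup\mathbf S'$ is not tolerable, as witnessed by a c-component $\mathbf D$ and a hedge $\mathbf F$ in $G_{\mathbf S\cup\mathbf S'}$. Every c-component of $G[\mathbf D]$ meets $(\mathbf S\cup\mathbf S')\cap\mathbf Y^*$, and hence meets both $\mathbf S$ and $\mathbf S'$. Every c-component of $G[\mathbf F]$ meets $\mathbf S\cup\mathbf S'$, and those that meet $\mathbf D$ meet $\mathbf S$. So $(\mathbf F,\mathbf D)$ is a crossed hedge for $(\mathbf S,\mathbf S')$. □

### Proof of Prop. 4

Here $\mathbf Y^*=\{Y\}$. The constant weight $\psi(\widehat M)$ has $b_{\mathbf S}=0$ whenever $Y\notin\mathbf S$, so $\mathcal R_N\lesssim\epsilon_Y$.

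Prop. 1 with $H=G$ gives one weight with zero bias on $\{W_2\}$, $\{W_1,X\}$ and $\{W_1,Y\}$. This proves feasibility. Any set not contained in one of these three contains $\{X,Y\}$, or contains $W_2$ and another variable. This gives the second upper bound.

For the lower bound, $(\{X,Y\},\{Y\})$ is a crossed hedge for $(\{X,Y\},\{Y\})$. Also, $(\mathbf V,\{Y\})$ is a crossed hedge for $(\{W_2,Z\},\{Y\})$ for each $Z\in\{W_1,X,Y\}$. Prop. 3(a) gives

$$\mathcal R_N\gtrsim\epsilon_X\epsilon_Y\qquad\text{and}\qquad\mathcal R_N\gtrsim\min(\epsilon_Y,\epsilon_{W_2}\epsilon_Z).$$

The largest of these four bounds is within a factor of four of the stated rate.

Finally, if two sets cover $\mathbf V$, one of them contains two of $W_2,X,Y$, and one of them contains $Y$. One of the crossed hedges above then applies. □

### Proof of Prop. 5

Let $\mathbf S$ consist of $Y$ and some of the $R_j$. A hedge for $\{Y\}$ in $G_{\mathbf S}$ contains $X$. To connect $X$ to $Y$ by bidirected edges, it must contain every $W_j$. It then contains the only child $R_j$ of each $W_j$, and connectivity forces $R_j\in\mathbf S$.

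Conversely, if every $R_j$ lies in $\mathbf S$, then $\mathbf V$ is a hedge. So $\mathbf S$ is tolerable exactly when it omits some $R_j$. Every union of two $m$-element subsets omits one exactly when $2m<k$. Thm. 3 completes the proof. □
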